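\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prog}{\mathrm{Prog}}
\newcommand{\Cart}{\mathrm{Cart}}

\title{On the optimal number of Cartesian lines\\ for stable total variation recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x\in\bbC^{N\times N}$ be a fixed image with at most $s$ jumps in each row and each column. We construct a random choice of $O(s\log(eN/s))$ horizontal and vertical lines of Fourier coefficients from which, with probability at least $0.99$, anisotropic total variation minimization recovers $x$ exactly, with an absolute stability constant. The jumps need not be separated. For $2\le s\le N/100$, the total number of samples is optimal up to a constant among all nonadaptive linear measurements and all decoders with this stability. In particular, when $s/N$ is a small constant, a fixed small fraction of the lines suffices at every resolution. For even $N$, we prove that total variation minimization cannot achieve this with parallel lines, however they are drawn, or with any deterministic choice of lines. Our construction also gives $\ell^2/\ell^2$ sparse recovery of a fixed vector of length $n$, with probability $0.9$, from $O(s\log(en/s))$ nonadaptive Fourier samples. This improves the bound $O(s\log n)$ and matches the lower bound for general linear measurements.
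\end{abstract}

\section{Introduction}

Stable recovery of $s$-sparse vectors of length $n$ takes of the order of $s\log(en/s)$ linear measurements, and Gaussian matrices attain this number \cite{dipw,rv}. A magnetic resonance scanner cannot take Gaussian measurements. It measures Fourier coefficients, and it acquires them one trajectory at a time. This paper asks how much these two restrictions cost.

\paragraph{1. The cost of Fourier measurements.}
A fixed $s$-sparse vector can be recovered from $O(s\log n)$ random Fourier coefficients \cite{crt}, and the same number gives stable recovery \cite{cp,ik,kap}. This bound says nothing when $s$ is a fixed percentage of $n$, which is how sparsity is usually described in imaging. For independent samples the loss is real: the Dirac comb shows that of the order of $s\log s$ of them can be needed. The question is whether a better sampling law attains $s\log(en/s)$.

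\paragraph{2. The cost of sampling along lines.}
Poon studied anisotropic total variation with horizontal and vertical lines of Fourier coefficients. With equal parameters in the two directions, and in the notation of Section \ref{sec:notation}, that result reads as follows.

\begin{theorem}[Poon \cite{poon}]\label{thm:poon}
Let $x\in\bbC^{N\times N}$. Let $\Delta_1$ have at most $s$ points in each column and $\Delta_2$ at most $s$ points in each row, with points of one such column or row at least $2N/M$ apart. Suppose that the signs of $(D_1x)_{\Delta_1}$ form at most $T$ distinct columns, that those of $(D_2x)_{\Delta_2}$ form at most $T$ distinct rows, and that $s\log(Ts/\epsilon)\ge\log(TM/\epsilon)$. In each direction, draw
\[
m_0\gtrsim s\log(Ts/\epsilon)\log(TM/\epsilon)
\]
lines uniformly from the $M$ of lowest frequency, and add the zero frequency. Then, with probability at least $1-\epsilon$, solutions $\hat x$ of \eqref{eq:tv} satisfy
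\[
\nm{x-\hat x}_2\lesssim \frac{N^2\sqrt s}{M^2}\Big(\nm{(D_1x)_{\Delta_1^c}}_1+\nm{(D_2x)_{\Delta_2^c}}_1+\sqrt N\,\delta\Big).
\]
\end{theorem}

The parameter $T$ appears because all columns share one set of frequencies, and the proof needs every column to be recovered. For a general image $T$ is of order $N$. So even an optimal one dimensional theorem would acquire a factor $\log N$ from this union bound.

\subsection{This paper's contribution}

We show that, for stable recovery of a fixed image with at most $s$ jumps per row and column, the two restrictions together cost only a constant factor. Theorem \ref{thm:main} recovers such an image from $O(s\log(eN/s))$ random lines, without separation and without dependence on $T$. Theorem \ref{thm:opt} shows that, for $2\le s\le N/100$, no nonadaptive linear measurements do better in order of magnitude.

The two families of lines have to cooperate. Our proof lets a few columns fail and repairs them using the other family. Theorem \ref{thm:limits} shows, for even $N$, that no law of parallel lines achieves the same with total variation minimization. Finally, Theorem \ref{thm:points} answers the first question above, in every fixed dimension. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:prf}.

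\subsection{Related works -- block sampling and the sparse Fourier transform}

Sampling by independent blocks, including Cartesian lines, is analysed in \cite{bbw16,bbw19,abb}, and total variation with pointwise Fourier sampling in \cite{kw,poon15,adx}. The bounds there for general supports contain at least one factor $\log N$. To our knowledge, the best earlier sample bound for $\ell^2/\ell^2$ recovery from Fourier coefficients, with any decoder, is the $O(s\log n)$ of Indyk and Kapralov \cite{ik}; see also \cite{kap} and the recent account in \cite{cl}. It matches the lower bound of \cite{dipw} when $s\le n^{1-c}$. Our improvement on it concerns $s=n^{1-o(1)}$.

Several of our tools come from elsewhere. Random arithmetic progressions are the usual hashing device of sparse Fourier algorithms \cite{hikp}. The closest construction to ours is that of Kapralov \cite{kap}, who uses geometrically fewer buckets with geometrically more repetitions to estimate $s$ entries at \emph{known} positions from $O(s)$ samples. We use such a cascade to build dual certificates, by a variant of the golfing scheme \cite{gross,cp} in which the support of the residual shrinks while its size may grow. Repairing columns by rows is the principle of product codes \cite{elias}. The proof of Theorem \ref{thm:opt} adapts the superposition argument of \cite{dipw} and the channel capacity bound used in \cite{pw}. The proof of Theorem \ref{thm:limits} uses the argument of Szemer\'edi's cube lemma \cite{sz}, and is related to an example of Bourgain for the Walsh system (see \cite{gmpt}). The $\ell^2/\ell^2$ decoder combines the square-root lasso \cite{bcw}, median estimates \cite{ccf} and the halving iteration of \cite{glps}.

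\subsection{Notation}\label{sec:notation}

Write $\ee(\theta)=e^{2\pi i\theta}$ and $\bbZ_N=\bbZ/N\bbZ$. For $z,v:\bbZ_N^d\to\bbC$, let
\[
Az(k)=\sum_{t}z(t)\,\ee(-k\cdot t/N),\qquad \ip{z}{v}=\sum_t z(t)\overline{v(t)}.
\]
The vector $z_S$ equals $z$ on $S$ and vanishes elsewhere, and $\sigma_s(z)_p=\min_{|S|\le s}\nm{z_{S^c}}_p$.

Frequencies are collected in lists, with repetitions allowed as in sampling with replacement. Repetitions only affect how noise is weighted. For a list $\Omega$ of length $|\Omega|$, put
\[
P_\Omega Az=(Az(k))_{k\in\Omega},\qquad \nm{z}_\Omega=|\Omega|^{-1/2}\nm{P_\Omega Az}_2 .
\]
For lists $\Omega_1,\Omega_2$ in $\bbZ_N$, let $\Cart(\Omega_1,\Omega_2)$ be the concatenation of $\Omega_1\times\bbZ_N$ and $\bbZ_N\times\Omega_2$.

An image is a function on $\bbZ_N^2$, with columns $z^{[\mathrm{col},j]}=z(\cdot,j)$ and rows $z^{[\mathrm{row},k]}=z(k,\cdot)$. Let $D_1z(k,j)=z(k,j)-z(k-1,j)$ and $D_2z(k,j)=z(k,j)-z(k,j-1)$, and set
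\[
\nm{z}_{TV}=\nm{D_1z}_1+\nm{D_2z}_1,\qquad \nm{z}_{TV,\Delta}=\nm{(D_1z)_\Delta}_1+\nm{(D_2z)_\Delta}_1 .
\]
Given data $\xi=P_\Omega Ax+\eta$ with $\nm{\eta}_2\le\delta\sqrt{|\Omega|}$, we solve
\begin{equation}\label{eq:tv}
\min_z\ \nm{z}_{TV}\quad\text{subject to}\quad \nm{P_\Omega Az-\xi}_2\le\delta\sqrt{|\Omega|}.
\end{equation}
Constants, including those implied by $\lesssim$ and $\asymp$, depend at most on $d$. In Theorems \ref{thm:main}--\ref{thm:limits} they are absolute.

\section{Key concepts}

We need one notion of sparsity and one sampling law.

\begin{definition}[Line sparsity]
A set $\Delta\subset\bbZ_N^2$ is \emph{$s$-line-sparse} if $\Delta=\Delta'\cup\Delta''$, where $\Delta'$ has at most $s$ points in each column and $\Delta''$ has at most $s$ points in each row. An image $x$ has \emph{at most $s$ jumps per line} if each column of $D_1x$ and each row of $D_2x$ has at most $s$ nonzero entries.
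\end{definition}

If $x$ has at most $s$ jumps per line, then $\Delta=\operatorname{supp}D_1x\cup\operatorname{supp}D_2x$ is $s$-line-sparse and $\nm{x}_{TV,\Delta^c}=0$. The set $\Delta_1\cup\Delta_2$ of Theorem \ref{thm:poon} is also $s$-line-sparse.

\begin{definition}[Rounded progression]
For an integer $B\ge1$ and $\alpha\in[0,1)^d$, let $\Gamma(B,\alpha)$ be the list of the $2^d(2B-1)$ frequencies
\[
\lfloor lN\alpha\rfloor+\omega \pmod N,\qquad l\in\bbZ,\quad |l|<B,\quad \omega\in\{0,1\}^d,
\]
where the integer part is taken in each coordinate.
\end{definition}

\begin{definition}[Sampling law]\label{def:law}
Let $n=N^d$, $1\le s\le n$ and $\epsilon\in(0,1)$. Put $b=3^{d+1}$, $\cL=\log(en/(s\epsilon))$, and for $i\ge0$
\[
s_i=\frac{s}{(16b^2)^{i}},\qquad \gamma_i=\frac{1}{32(2b)^{i}},\qquad
B_i=\Big\lceil\frac{8bs_i}{\gamma_i}\Big\rceil,\qquad
L_i=\Big\lceil \frac{2b\log(32eb^2)\,2^i\cL}{\gamma_i}\Big\rceil .
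\]
For each $i$ with $s_i\ge1$, \emph{level $i$} consists of $L_i$ lists $\Gamma(B_i,\alpha)$. All the steps $\alpha$ are independent and uniform on $[0,1)^d$. We write $\Omega\sim\Prog_d(s,\epsilon)$ if $\Omega$ is the concatenation of all levels.
\end{definition}

The length of $\Omega$ is not random, and
\begin{equation}\label{eq:size}
B_iL_i\asymp 2^{-i}s\cL\quad(s_i\ge1),\qquad |\Omega|\asymp s\cL .
\end{equation}

\section{Main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $1\le s\le N$ and $\epsilon\in(0,1)$. Let $\Omega=\Cart(\Omega_1,\Omega_2)$, where $\Omega_1,\Omega_2\sim\Prog_1(s,\epsilon s/(4N))$ are independent, so that the number of lines in each direction is
\[
m_0\lesssim s\log\Big(\frac{eN}{s\epsilon}\Big).
\]
Fix an $s$-line-sparse set $\Delta$. With probability at least $1-\epsilon$, for all images $x$ and all $\nm{\eta}_2\le\delta\sqrt{|\Omega|}$, every solution $\hat x$ of \eqref{eq:tv} satisfies
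\[
\nm{x-\hat x}_{TV}\le 4\nm{x}_{TV,\Delta^c}+C\sqrt{sN}\,\delta,\qquad
\nm{x-\hat x}_2\lesssim\nm{x}_{TV,\Delta^c}+\sqrt{sN}\,\delta .
\]
\end{theorem}

For fixed $\epsilon$ this uses $O(sN\log(eN/s))$ samples in total. That order cannot be improved by changing the measurements or the decoder.

\begin{theorem}\label{thm:opt}
Let $2\le s\le N/100$ and $\kappa\ge2$. Let $\Phi:\bbC^{N\times N}\to\bbC^m$ be a random linear map, and let $\hat x$ be a measurable function of $(\Phi,\Phi x)$. Suppose that, for each image $x$ and each $s$-line-sparse $\Delta$,
\[
\bbP\big(\nm{x-\hat x}_{TV}\le\kappa\nm{x}_{TV,\Delta^c}\big)\ge 3/4 .
\]
Then $m\gtrsim sN\log(N/s)/\log\kappa$.
\end{theorem}

The next theorem limits what lines can do even when stability is not required.

\begin{theorem}\label{thm:limits}
There are constants $c,C>0$ with the following property. Let $N$ be even and $C\le s\le N/C$. Let $\Omega_1,\Omega_2$ be random lists in $\bbZ_N$, with any joint law, each of length at most $m_0$. Suppose that each $x\in\bbC^{N\times N}$ with at most $s$ jumps per line solves \eqref{eq:tv}, for $\Omega=\Cart(\Omega_1,\Omega_2)$ and $\delta=0$, with probability at least $1/2$. Then:
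\begin{itemize}
\item[(i)] $m_0\ge c\,s\,(\log\min\{s,N/s\})^c$.
\item[(ii)] If $\Omega_2$ is empty, or if $\Omega_1$ and $\Omega_2$ are deterministic, then $m_0\ge c\min\{N,\ s(\log s)^c\}$.
\end{itemize}
\end{theorem}

Our last result concerns pointwise sampling.

\begin{theorem}\label{thm:points}
Let $n=N^d$ and let $1\le s\le n$ be an integer.
\begin{itemize}
\item[(i)] Let $\Omega\sim\Prog_d(s,\epsilon)$, so that $|\Omega|\lesssim s\log(en/(s\epsilon))$, and fix $S\subset\bbZ_N^d$ with $|S|\le s$. With probability at least $1-\epsilon$, for all $x$ and all $\nm{\eta}_2\le\delta\sqrt{|\Omega|}$, every minimizer $\hat x$ of $\nm{z}_1$ under the constraint of \eqref{eq:tv} satisfies
\[
\nm{x-\hat x}_1\le4\nm{x_{S^c}}_1+C\sqrt s\,\delta .
\]
\item[(ii)] For $\theta\in(0,1]$ there are a random list of $O(\theta^{-1}s\log(en/s))$ frequencies, drawn independently of the signal, and a decoder using only those Fourier coefficients, such that for each $x:\bbZ_N^d\to\bbC$,
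\[
\bbP\big(\nm{x-\hat x}_2^2\le(1+\theta)\,\sigma_s(x)_2^2\big)\ge 9/10 .
\]
The decoder solves $O(\log 2s)$ convex programs, each followed by median and thresholding steps.
\end{itemize}
\end{theorem}

\subsection{Remarks on the main result}

\paragraph{The role of the two directions:} Let $s=\lfloor\rho N\rfloor$ with $\rho$ small and fixed, fix $\epsilon$, and let $N\to\infty$ through even values. Theorem \ref{thm:main} uses a fraction $O(\rho\log(1/\rho))$ of the lines, which tends to zero with $\rho$. By Theorem \ref{thm:limits}(ii), parallel lines and deterministic masks eventually need a fraction at least $c$, however small $\rho$ is. So both the second direction and the nonuniform nature of the guarantee are necessary.

\paragraph{The role of dependence between lines:} Suppose that $s$ divides $N$. Images supported on the lattice $(N/s)\bbZ^2$ have at most $2s$ jumps per line, and their Fourier transforms are $s$-periodic. With $\frac12s\log s$ independent uniform draws in each direction, both $\Omega_1$ and $\Omega_2$ miss a residue class modulo $s$ with probability tending to one as $s\to\infty$. Some nonzero image on the lattice then has zero data. Hence independent uniform lines cannot replace Definition \ref{def:law}.

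\paragraph{Comparison with Theorem \ref{thm:poon}:} The separation hypothesis and the parameter $T$ are removed, and the stability constant $N^2\sqrt s/M^2$ becomes absolute. On the other hand, our lines are not confined to low frequencies, and Theorem \ref{thm:poon} uses fewer lines when $M$ and $T$ are very small relative to $N$. It is observed in \cite{poon} that $O(s)$ lines suffice when the jumps are of the order of $N/s$ apart. Theorem \ref{thm:limits}(i) shows that no choice of lines extends this to all images when $s$ and $N/s$ both grow. The counterexamples consist of isolated pixels.

\paragraph{What is not proved:} We determine the optimal order for stable recovery only. For exact recovery alone, a gap remains between Theorems \ref{thm:main} and \ref{thm:limits}(i). The constants in Definition \ref{def:law} are large, and we make no claim about performance at practical image sizes.

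\section{Proof}\label{sec:prf}

We first show that one rounded progression reproduces all bounded vectors on a given support, up to an error that is always bounded and is small on average. Proposition \ref{prop:dual} combines the levels into a dual certificate. Theorems \ref{thm:main} and \ref{thm:points} are deduced from it, and the lower bounds are proved last.

\begin{lemma}\label{lem:kernel}
Let $S\subset\bbZ_N^d$ and let $\Gamma=\Gamma(B,\alpha)$, with $\alpha$ uniform on $[0,1)^d$.
\begin{itemize}
\item[(i)] There are weights $p_k\in[0,1/B]$, not depending on $S$, such that $K(t)=\sum_{k\in\Gamma}p_k\ee(k\cdot t/N)$ satisfies $0\le K\le K(0)=1$, and $\bbE K(t)=1/B$ for $t\ne0$.
\item[(ii)] There are a function $Y:\bbZ_N^d\to[0,b]$ and a linear map $Q$, both depending on $\alpha$ and $S$, such that $\bbE Y(t)\le b|S|/B$ for all $t$ and, for all $v$ supported in $S$ and all $z$,
\[
|Qv(t)-v(t)|\le Y(t)\nm{v}_\infty,\qquad
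|\ip{z}{Qv}|\le\sqrt{b|S|/B}\ \nm{v}_\infty\nm{P_\Gamma Az}_2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(y)=(\sin(\pi y)/(\pi y))^2$, whose Fourier transform is $\hat\psi(\zeta)=(1-|\zeta|)_+$. Define
\begin{equation}\label{eq:K}
K(t)=\sum_{\substack{u\in\bbZ^d\\ u\equiv t\ (\mathrm{mod}\ N)}}\ \sum_{j\in\bbZ}\ \psi\big(B(\alpha\cdot u+j)\big)\prod_{r=1}^d\psi(u_r/N)\ \ge 0 .
\end{equation}
Poisson summation, first in $j$ and then in $u$, gives
\[
K(t)=\sum_{|l|<B}\ \sum_{k\in\bbZ^d}\frac{\hat\psi(l/B)}{B}\prod_{r=1}^d\hat\psi(k_r-lN\alpha_r)\ \ee(k\cdot t/N).
\]
Only $k\in\lfloor lN\alpha\rfloor+\{0,1\}^d$ contribute. The coefficients lie in $[0,1/B]$ and sum to one, so $K\le K(0)=1$. If $t\neq0$, every $u$ in \eqref{eq:K} is nonzero and $\alpha\cdot u$ is uniform modulo one. The sum over $j$ then has mean $1/B$. Since $\sum_{u\equiv t}\prod_r\psi(u_r/N)=1$, this proves (i).

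Say that distinct $t,t'\in S$ \emph{collide} if some $u\equiv t-t'$ has $\nm{u}_\infty<N$ and $\operatorname{dist}(\alpha\cdot u,\bbZ)<1/B$. There are at most $2^d$ candidates for $u$, so a collision has probability at most $2^{d+1}/B$. Let $I$ be the set of points of $S$ that collide with no other point of $S$.

Fix $t\in\bbZ_N^d$ and consider the points
\[
\big(u/N,\ B(\alpha\cdot u+j)\big)\in\mathbb{R}^{d+1},\qquad u\equiv t-t',\quad t'\in I,\quad j\in\bbZ .
\]
Two of them, indexed by $(u,j)\ne(u',j')$, are at $\ell^\infty$ distance at least one. This is clear if $u=u'$ or $\nm{u-u'}_\infty\ge N$. Otherwise $u$ and $u'$ come from distinct elements of $I$, which do not collide. Each half-open unit cube therefore contains at most one of the points, and
\begin{equation}\label{eq:packing}
\sum_{t'\in I}K(t-t')\le\Big(\sum_{l\in\bbZ}\sup_{[l,l+1)}\psi\Big)^{d+1}
\le\Big(2+2\sum_{l\ge1}\frac1{\pi^2l^2}\Big)^{d+1}=(7/3)^{d+1}\le b-1 .
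\end{equation}
Set
\[
Qv=\sum_{t'\in I}v(t')K(\cdot-t'),\qquad Y(t)=\sum_{t'\in I\setminus\{t\}}K(t-t')+\mathbf 1_{S\setminus I}(t).
\]
Then $Y\le b$ and $|Qv-v|\le Y\nm{v}_\infty$. Enlarging the sum in $Y$ to $S\setminus\{t\}$ gives $\bbE Y(t)\le(1+2^{d+1})|S|/B\le b|S|/B$. Finally,
\[
\ip{z}{Qv}=\sum_{k\in\Gamma}p_k\,Az(k)\,\overline{Av_I(k)} .
\]
Taking $z=v_I$ and using \eqref{eq:packing} shows that $\sum_kp_k|Av_I(k)|^2\le b|S|\nm{v}_\infty^2$. The last claim follows from the Cauchy--Schwarz inequality and $p_k\le1/B$.
\end{proof}

\begin{proposition}[Dual certificates]\label{prop:dual}
There is a constant $C_0$ such that the following holds. Let $\Omega\sim\Prog_d(s,\epsilon)$ and fix $S\subset\bbZ_N^d$ with $|S|\le s$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:nsp}
\nm{z_S}_1\le\tfrac1{16}\nm{z}_1+C_0\sqrt s\,\nm{z}_\Omega\qquad\text{for all }z .
\end{equation}
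\end{proposition}

When \eqref{eq:nsp} holds, we say that $\Omega$ \emph{controls} $S$.

\begin{proof}
Put $S_0=S$. Suppose that $s_i\ge1$ and that the levels before $i$ have determined a set $S_i$ with $|S_i|\le s_i$. Apply Lemma \ref{lem:kernel}(ii) to $S_i$ and each progression of level $i$. Let $Q_i$ and $Y_i$ be the averages of the resulting $L_i$ maps and functions, and define
\[
S_{i+1}=\{t\in\bbZ_N^d:\ Y_i(t)>\gamma_i\}.
\]
This set need not lie inside $S_i$. Condition on the earlier levels. Since $e^y\le1+2y$ on $[0,1]$, each of the $L_i$ independent functions $Y$ satisfies $\bbE e^{Y(t)/b}\le1+2s_i/B_i\le e^{\gamma_i/(4b)}$. Hence
\[
\bbP(t\in S_{i+1})\le e^{-L_i\gamma_i/(2b)}\le\frac{s\epsilon}{n}(32b^2)^{-i-1}=2^{-i-1}\epsilon\,\frac{s_{i+1}}{n},
\]
where we used $\cL\ge1$ and $2^i\ge i+1$. By Markov's inequality, $|S_{i+1}|\le s_{i+1}$ except with probability $2^{-i-1}\epsilon$. So with probability at least $1-\epsilon$ this holds at every level. Assume that it does. If $i_*$ is the last level, then $s_{i_*+1}<1$ and $S_{i_*+1}$ is empty.

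Given $z$, choose $v_0$ supported in $S$ with $\nm{v_0}_\infty\le1$ and $\ip{z}{v_0}=\nm{z_S}_1$. Define
\[
v_{i+1}=(v_i-Q_iv_i)_{S_{i+1}},\qquad q=\sum_{i=0}^{i_*}Q_iv_i .
\]
As $Y_i\le b$, we have $\nm{v_i}_\infty\le b^i$. The vector $v_i-Q_iv_i-v_{i+1}$ vanishes on $S_{i+1}$ and is bounded by $\gamma_ib^i=2^{-i}/32$ elsewhere. Summing over $i$ and using $v_{i_*+1}=0$ gives $\nm{v_0-q}_\infty\le1/16$.

By the last bound of Lemma \ref{lem:kernel}, the Cauchy--Schwarz inequality over the progressions of level $i$, and \eqref{eq:size},
\[
|\ip{z}{Q_iv_i}|\le b^i\sqrt{\frac{bs_i}{B_iL_i}}\,\nm{P_\Omega Az}_2\lesssim 8^{-i/2}\cL^{-1/2}\nm{P_\Omega Az}_2\lesssim8^{-i/2}\sqrt s\,\nm{z}_\Omega .
\]
Now \eqref{eq:nsp} follows from $\nm{z_S}_1\le|\ip{z}{v_0-q}|+|\ip{z}{q}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:size}, $m_0\asymp s\log(4eN^2/(s^2\epsilon))\lesssim s\log(eN/(s\epsilon))$. Also $|\Omega|=2m_0N$. Write $\Delta=\Delta'\cup\Delta''$ as in the definition of line sparsity.

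Let $J$ be the set of $j$ for which $\Omega_1$ does not control $\{k:(k,j)\in\Delta'\}$. Proposition \ref{prop:dual} gives $\bbE|J|\le\epsilon s/4$, so $|J|\le s$ except with probability $\epsilon/4$. The set $J$ is independent of $\Omega_2$. Given $|J|\le s$, the list $\Omega_2$ therefore controls $J$ except with probability $\epsilon/4$. This single event serves all $N$ rows.

On these events, for any image $z$, apply \eqref{eq:nsp} with $\Omega_1$ to the columns outside $J$, and with $\Omega_2$ and the set $J$ to every row. We obtain
\[
\nm{z_{\Delta'}}_1\le\tfrac18\nm{z}_1+C_0\sqrt s\Big(\sum_j\nm{z^{[\mathrm{col},j]}}_{\Omega_1}+\sum_k\nm{z^{[\mathrm{row},k]}}_{\Omega_2}\Big).
\]
As in \cite{poon}, Parseval's identity in the second variable gives
\[
\nm{P_{\Omega_1\times\bbZ_N}Az}_2^2=N\sum_j\nm{P_{\Omega_1}Az^{[\mathrm{col},j]}}_2^2 .
\]
By the Cauchy--Schwarz inequality, the sum over columns is thus at most $m_0^{-1/2}\nm{P_\Omega Az}_2=\sqrt{2N}\nm{z}_\Omega$. The same holds for the sum over rows. Exchanging the two directions treats $\Delta''$. So, with probability at least $1-\epsilon$,
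\begin{equation}\label{eq:nsp2}
\nm{z_\Delta}_1\le\tfrac14\nm{z}_1+4C_0\sqrt{2sN}\,\nm{z}_\Omega\qquad\text{for all images }z .
\end{equation}

Let $h=\hat x-x$. Both $x$ and $\hat x$ are feasible, so $\nm{h}_\Omega\le2\delta$. The operators $D_1,D_2$ are Fourier multipliers bounded by $2$, so $\nm{D_ih}_\Omega\le4\delta$. Minimality and the triangle inequality give
\[
\nm{x}_{TV}\ge\nm{x+h}_{TV}\ge\nm{x}_{TV}-2\nm{x}_{TV,\Delta^c}+\nm{h}_{TV}-2\nm{h}_{TV,\Delta}.
\]
Applying \eqref{eq:nsp2} to $D_1h$ and $D_2h$, we find
\[
\nm{h}_{TV}\le2\nm{x}_{TV,\Delta^c}+\tfrac12\nm{h}_{TV}+64C_0\sqrt{2sN}\,\delta,
\]
which proves the first estimate.

Each progression has length $O(s)$ and contains $0$. Hence a fraction $\gtrsim1/(sN)$ of the entries of $\Omega$ equal $(0,0)$, and $|Ah(0,0)|\lesssim\sqrt{sN}\,\delta$. The discrete Sobolev inequality \cite{nw} states that $\nm{z}_2\lesssim\nm{z}_{TV}$ for images of mean zero. Thus $\nm{h}_2\lesssim\nm{h}_{TV}+|Ah(0,0)|/N$, which gives the second estimate.
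\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:points}]
For (i), the error $h=\hat x-x$ satisfies $\nm{h}_\Omega\le2\delta$ and $\nm{h}_1\le2\nm{x_{S^c}}_1+2\nm{h_S}_1$. The claim follows from \eqref{eq:nsp}.

For (ii), we describe one round with parameters $k\in\{1,\dots,n\}$ and $\theta',\epsilon'\in(0,1)$. For each fixed $x$ it returns $x''$ such that, with probability at least $1-3\epsilon'$,
\begin{equation}\label{eq:round}
\sigma_{\lfloor k/2\rfloor}(x-x'')_2^2\le(1+14\theta')\,\sigma_k(x)_2^2 .
\end{equation}
Let $S$ index $k$ largest entries of $x$, and put $\tau=\nm{x_{S^c}}_2$ and $\omega=\tau\sqrt{\theta'/k}$. These quantities are used only in the analysis.

\emph{Step 1: an estimate in $\ell^1$.} Draw a list from $\Prog_d(k,\epsilon')$ and translate it by an independent uniform element of $\bbZ_N^d$. Call the result $\Omega$. Translation amounts to modulating $z$, so it preserves \eqref{eq:nsp}. It also gives $\bbE\nm{x_{S^c}}_\Omega^2=\tau^2$. Except with probability $2\epsilon'$, the list $\Omega$ therefore controls $S$ and $\nm{x_{S^c}}_\Omega\le\tau/\sqrt{\epsilon'}$. Assume this.

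Let $x'$ minimize $\nm{z}_1+4C_0\sqrt k\,\nm{z-x}_\Omega$, and put $w=x'-x_S$. Comparison with $z=x_S$ gives
\[
\nm{x'}_1+4C_0\sqrt k\,\nm{w}_\Omega\le\nm{x_S}_1+8C_0\sqrt k\,\nm{x_{S^c}}_\Omega .
\]
By \eqref{eq:nsp},
\[
\nm{x'}_1\ge\nm{x_S}_1+\nm{w}_1-2\nm{w_S}_1\ge\nm{x_S}_1+\tfrac78\nm{w}_1-2C_0\sqrt k\,\nm{w}_\Omega .
\]
Hence $\nm{w}_1\le10C_0\tau\sqrt{k/\epsilon'}$.

\emph{Step 2: an estimate of most entries.} Take a new kernel $K$ from Lemma \ref{lem:kernel}(i) and an independent uniform $a\in\bbZ_N^d$. The vector
\[
V(t)=x'(t)+\sum_{t'}K(t-t')\,\ee\big(a\cdot(t-t')/N\big)\,(x-x')(t')
\]
can be computed from $x'$ and the values of $Ax$ on $\Gamma+a$. Since $K(0)=1$, the difference $V(t)-x(t)$ is the part of the sum with $t'\ne t$. Write $x-x'=x_{S^c}-w$. Use the triangle inequality for $w$, and orthogonality in $a$ together with $K^2\le K$ for $x_{S^c}$. This gives
\[
\bbE|V(t)-x(t)|\le\frac{\nm{w}_1}{B}+\frac{\tau}{\sqrt B}\le\frac{\omega}{100}
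\]
for $B=\lceil Ck/(\theta'\sqrt{\epsilon'})\rceil$ with $C$ large. So $|V(t)-x(t)|>\omega/2$ has probability at most $1/50$.

Take $L=\lceil\log(2n/(k\epsilon'))\rceil$ independent copies of $V$, and form $\tilde x(t)$ from the medians of their real and imaginary parts. Then $|\tilde x(t)-x(t)|>\omega$ has probability at most $2^L50^{-L/2}\le e^{-L}$. Except with probability $\epsilon'$, the set $F$ of such $t$ has at most $k/2$ elements.

\emph{Step 3: thresholding.} Let $H$ index $\min\{2k,n\}$ largest entries of $\tilde x$, and put $x''=\tilde x_H$. If $2k\ge n$, then $\nm{(x-x'')_{F^c}}_2^2\le2k\omega^2$. Otherwise, let $X=S\setminus(H\cup F)$ and $Z=H\setminus(S\cup F)$. Then $|X|\le k$ and $|Z|\ge|X|+k/2$. With $\mu=\min_Z|x|$, the definition of $H$ gives $|x|\le\mu+2\omega$ on $X$. Therefore
\begin{align*}
\nm{(x-x'')_{F^c}}_2^2&\le2k\omega^2+\nm{x_X}_2^2+\tau^2-\nm{x_Z}_2^2\\
&\le\tau^2+2k\omega^2+k\big(4\mu\omega+4\omega^2-\mu^2/2\big)\le\tau^2+14k\omega^2 .
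\end{align*}
In both cases \eqref{eq:round} follows.

Now run independent rounds $i=0,1,\dots,\lfloor\log_2s\rfloor$ with
\[
k=\lfloor s2^{-i}\rfloor,\qquad \epsilon'=\frac1{50(i+1)^2},\qquad\theta'=\theta\epsilon'.
\]
Apply each round to $x$ minus the earlier outputs, and let $\hat x$ be the sum of all outputs. The frequencies do not depend on $x$, and the Fourier coefficients of each residual are computed from those of $x$. The total failure probability is at most $\pi^2/100<1/10$. In the last round $\lfloor k/2\rfloor=0$, so \eqref{eq:round} yields
\[
\nm{x-\hat x}_2^2\le e^{\theta/2}\sigma_s(x)_2^2\le(1+\theta)\sigma_s(x)_2^2 .
\]
The number of samples is $\lesssim\sum_i\theta^{-1}s2^{-i}(i+1)^3(\log(en/s)+i)\lesssim\theta^{-1}s\log(en/s)$.
\end{proof}

For the lower bounds, put $n=\lfloor N/2\rfloor$ and $s'=\lfloor s/2\rfloor$. Given an $n\times n$ matrix $u$, let $Eu$ be the image that equals $u(k,j)$ at the pixel $(2k,2j)$ and vanishes elsewhere. No two of these pixels are adjacent, so
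\begin{equation}\label{eq:embed}
\nm{Eu}_{TV}=4\nm{u}_1 .
\end{equation}
If each row and column of $u$ has at most $s'$ nonzero entries, then $Eu$ has at most $s$ jumps per line.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $q=\lfloor n/s'\rfloor\ge N/s-2\ge98$ and $\nu=s'^2q\gtrsim sN$. Consider the matrices made of $s'\times s'$ blocks, each a $q\times q$ permutation matrix, padded with zeros to size $n\times n$. There are $(q!)^{s'^2}\ge(q/e)^\nu$ of them. Each is specified by $\nu$ symbols from $\{1,\dots,q\}$, one for each row of each block. At most $2^\nu q^{\nu/4}$ of them differ from a given one in at most $\nu/4$ symbols. A greedy choice therefore gives at least $(q^{3/4}/(2e))^\nu\ge q^{\nu/4}$ matrices at mutual $\ell^1$ distance greater than $\nu/2$. Applying $E/(4\nu)$, we obtain a set $\mathcal C$ of images with at most $s$ jumps per line, unit total variation, and mutual total variation distance greater than $1/2$.

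Let $\lambda=1/(10\kappa)$ and $L\ge1$. Let $u_0,\dots,u_{L-1}$ be uniform on $\mathcal C$. Let $g$ have independent complex Gaussian entries, with variance $\varsigma^2>0$ so small that $\bbP(\nm{g}_{TV}>1)\le1/4$. Take all of these independent of each other and of $\Phi$, and set
\[
y=\Phi\Big(\sum_{j=0}^{L-1}\lambda^ju_j+\lambda^Lg\Big).
\]
From $\Phi$, $y$ and $u_0,\dots,u_{j-1}$ one can compute $\Phi x_j$, where $x_j=\sum_{i\ge j}\lambda^{i-j}u_i+\lambda^{L-j}g$. Apply the hypothesis to $x_j$, with $\Delta$ the support of the gradient of $u_j$. With probability at least $1/2$,
\[
\nm{\hat x_j-u_j}_{TV}\le(\kappa+1)\nm{x_j-u_j}_{TV}\le\frac{(\kappa+1)\lambda}{1-\lambda}<\frac14,
\]
and then $u_j$ is the element of $\mathcal C$ nearest to $\hat x_j$. Fano's inequality and the chain rule for mutual information give
\[
I(u_0,\dots,u_{L-1};y\mid\Phi)\ge L\big(\tfrac12\log|\mathcal C|-\log2\big).
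\]
Given $\Phi$, we may replace its rows by an orthonormal basis of their span without changing this information. Then $y$ has at most $m$ coordinates. Each is a signal of modulus at most one plus independent Gaussian noise of variance $\varsigma^2\lambda^{2L}$. By the capacity of the Gaussian channel, the information is at most $m\log(1+\varsigma^{-2}\lambda^{-2L})$. Dividing by $L$ and letting $L\to\infty$ yields
\[
2m\log(10\kappa)\ge\tfrac\nu8\log q-\log2\gtrsim sN\log(N/s). \qedhere
\]
\end{proof}

Theorem \ref{thm:limits} rests on a random vector that, for any given $M$ frequencies, has a definite chance of vanishing on them in the Fourier domain while being concentrated on far fewer than $M$ entries. We measure concentration by
\[
R(z)=\frac{\big(\sum_t|z(t)|^{2/3}\big)^3}{\nm{z}_1^2}.
\]
Outside the $s'$ largest entries of $z$ we have $|z(t)|^{2/3}\le\frac1{s'}\sum|z|^{2/3}$, and so
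\begin{equation}\label{eq:stechkin}
\sigma_{s'}(z)_1\le\sqrt{R(z)/s'}\ \nm{z}_1 .
\end{equation}

\begin{lemma}\label{lem:cube}
There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. Let $T\ge32$ and $C_1T\le M\le n/4$. There is a random vector $z:\bbZ_n\to\bbC$ such that, for every $\Lambda\subset\bbZ_n$ with $|\Lambda|\le M$, with probability at least $1/T$,
\begin{equation}\label{eq:good}
z\ne0,\qquad Az=0\text{ on }\Lambda,\qquad R(z)\le C_1M(\log T)^{-c_1}.
\end{equation}
Here $A$ is the Fourier transform on $\bbZ_n$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor n/(4M)\rfloor\ge n/(8M)$, and let $r\ge0$ be the largest integer with $32^{2^r}\le T$. With $a,a_1,\dots,a_r$ independent and uniform on $\bbZ_n$, set
\[
z_0(t)=\Big(\sum_{k=0}^{\ell-1}\ee(kt/n)\Big)^2,\qquad
z_i(t)=z_{i-1}(t)\big(1+\ee(a_it/n)\big),\qquad z(t)=\ee(at/n)z_r(t).
\]
We have $\nm{z_0}_1=n\ell$ and $|z_0(t)|\le\min\{\ell^2,n^2/t^2\}$ for $|t|\le n/2$. Thus $\sum|z_0|^{2/3}\lesssim n\ell^{1/3}$, which gives $R(z_0)\lesssim M$. Also $\nm{z_0}_\infty\le\nm{z_0}_1/M$.

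Let $U_0$ be the set of $k$ for which $k+\{0,\dots,2\ell-2\}$ misses $\Lambda$. It has density at least $1/2$ in $\bbZ_n$. Put $U_i=U_{i-1}\cap(U_{i-1}-a_i)$. Expanding the product shows that $Az=0$ on $\Lambda$ whenever $a\in U_r$.

For $p\in\{2/3,1\}$, let $f_p(\theta)=|1+\ee(\theta)|^p$ and let $\mu_p$ be its mean. Then $\mu_1=4/\pi>1$, and $\mu_{2/3}^3<\mu_1^2$ by the strict Jensen inequality. Fix $\beta\in[1/2,1)$ with $\beta>\mu_{2/3}^3/\mu_1^2$. Let $\rho_i=2\cdot4^{-2^i}$, so that $\rho_0=1/2$ and $\rho_{i+1}=\rho_i^2/2$. Call stage $i$ \emph{successful} if
\[
|U_i|\ge\rho_in,\qquad 0<\nm{z_i}_\infty\le2^i\nm{z_i}_1/M,\qquad R(z_i)\le\beta^iR(z_0).
\]
Stage $0$ is successful. Fix $a_1,\dots,a_i$ for which stage $i<r$ is successful, and consider $a_{i+1}$.

If $U_i$ has density $\rho$, then the density of $U_{i+1}$ has mean $\rho^2$ and never exceeds $\rho$. It is therefore at least $\rho^2/2\ge\rho_{i+1}$ with probability at least $\rho/2\ge\rho_i/2$.

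Next let $w_p=|z_i|^p/\sum_t|z_i(t)|^p$. Since $p\le1$, we have $\nm{w_p}_\infty\le\nm{z_i}_\infty/\nm{z_i}_1\le2^i/M$. For an integer $l\ne0$, the congruence $lt\equiv0\pmod n$ has at most $|l|$ solutions, so
\[
\bbE\Big|\sum_tw_p(t)\,\ee(la_{i+1}t/n)\Big|^2=\sum_{l(t-t')\equiv0}w_p(t)w_p(t')\le\frac{|l|\,2^i}{M}.
\]
The Fourier coefficients of $f_p(\theta)=|2\cos\pi\theta|^p$ are the generalized binomial coefficients $\binom{p}{p/2+l}=O(|l|^{-1-p})$. As $p>1/2$, they are summable against $|l|^{1/2}$. Minkowski's inequality now gives
\[
\bbE\,\bigg|\frac{\sum_t|z_{i+1}(t)|^p}{\sum_t|z_i(t)|^p}-\mu_p\bigg|^2
=\bbE\Big|\sum_tw_p(t)f_p(a_{i+1}t/n)-\mu_p\Big|^2\lesssim\frac{2^i}{M}.
\]
By Chebyshev's inequality, except with probability $O(2^i/M)$, both ratios are so close to their $\mu_p$ that $\nm{z_{i+1}}_1\ge\nm{z_i}_1$ and $R(z_{i+1})\le\beta R(z_i)$. We always have $\nm{z_{i+1}}_\infty\le2\nm{z_i}_\infty$.

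Since $2^i8^{2^i}\le T\le M/C_1$, the exceptional probability is at most $8^{-2^i}\le\rho_i/4$ when $C_1$ is large. So stage $i+1$ is successful with conditional probability at least $\rho_i/4\ge8^{-2^i}$. The probability that all stages are successful and $a\in U_r$ is then at least
\[
\rho_r\prod_{i<r}8^{-2^i}\ge32^{-2^r}\ge1/T .
\]
On this event $R(z)\lesssim\beta^rM$. As $2^r\gtrsim\log T$, the lemma holds with $c_1=\log_2(1/\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Here $n=N/2$. Take $T=\min\{s,N/s\}^{1/3}$ for (i) and $T=s^{1/3}$ for (ii), and let
\[
M=\min\Big\{\frac n4,\ \frac{s'(\log T)^{c_1}}{25C_1}\Big\}.
\]
If $C$ is large, then $T\ge32$ and $M\ge C_1T$, so Lemma \ref{lem:cube} applies. It suffices to prove that $m_0>M$; in case (i), note that $s(\log T)^{c_1}\le N$. Suppose instead that $m_0\le M$, and let $\Lambda_i$ be $\Omega_i$ reduced modulo $n$.

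Call $z$ \emph{good for} $\Lambda$ if \eqref{eq:good} holds, and let $z^\flat$ keep $s'$ largest entries of $z$. If $z$ is good, then $\nm{z^\flat}_1\ge\frac45\nm{z}_1$ by \eqref{eq:stechkin}. The Fourier transform of $E(z\otimes z')$ at $(k_1,k_2)$ is $Az(k_1)Az'(k_2)$, with $k_1,k_2$ reduced modulo $n$. So $E(z\otimes z')$ has zero data whenever $Az=0$ on $\Lambda_1$ and $Az'=0$ on $\Lambda_2$.

We use the following criterion. Suppose that $Eh$ has zero data, and that $u$ agrees with $h$ on a set carrying more than half of $\nm{h}_1$. Then $\nm{u-h}_1<\nm{u}_1$, and by \eqref{eq:embed} the image $Eu$ does not solve \eqref{eq:tv}.

(i) Let $P=\lceil T^2\rceil$. Draw independent copies $z_p,z_p'$, $1\le p\le P$, of the vector of Lemma \ref{lem:cube}, independently of $\Omega$. For $p=1,\dots,P$ in turn, shift $z_p$ and $z_p^\flat$ cyclically so that at most a tenth of $\nm{z_p^\flat}_1$ lies on the supports of the earlier vectors $z_1^\flat,\dots,z_{p-1}^\flat$. Such a shift exists by averaging, since $Ps'/n\le2/T\le1/10$. Shifts do not affect goodness. Delete the overlapping entries of $z^\flat_p$ and call the result $y_p$. Define $y_p'$ from the vectors $z_p'$ in the same way, and put
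\[
u=\sum_{p=1}^Py_p\otimes y_p' .
\]
The summands occupy disjoint sets of rows and disjoint sets of columns. Hence $Eu$ has at most $s$ jumps per line, and it is independent of $\Omega$.

Given $\Omega$, with probability at least $1-(1-T^{-2})^P>1/2$ there is a $p$ such that $z_p$ is good for $\Lambda_1$ and $z_p'$ is good for $\Lambda_2$. Then $u$ agrees with $h=z_p\otimes z_p'$ on a set carrying at least a fraction $(\frac45\cdot\frac9{10})^2>\frac12$ of $\nm{h}_1$, and the criterion applies. By Fubini's theorem, some fixed value of $Eu$ fails with probability greater than $1/2$. This contradicts the hypothesis.

(ii) If $\Omega_2$ is empty, let $P=\lceil T\rceil\le s'$. Take independent copies $z_1,\dots,z_P$, and let $u$ have columns $z_1^\flat,\dots,z_P^\flat$ followed by zeros. Again $Eu$ has at most $s$ jumps per line. With probability greater than $1/2$, some $z_p$ is good for $\Lambda_1$. The criterion then applies to the matrix $h$ whose only nonzero column is $z_p$, in position $p$, and we conclude as before.

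If $\Omega_1$ and $\Omega_2$ are deterministic, choose $z$ good for $\Lambda_1$ and $z'$ good for $\Lambda_2$. The criterion applies to $u=z^\flat\otimes(z')^\flat$ and $h=z\otimes z'$.
\end{proof}

\section{Conclusion}

For a fixed image with at most $s$ jumps per line, where $2\le s\le N/100$, stable recovery with constant probability takes of the order of $s\log(N/s)$ Cartesian lines. Anisotropic total variation attains this number, and arbitrary nonadaptive linear measurements can save only a constant factor. When $s$ is a small fixed fraction of $N$, the lines must be random and must run in both directions. Two questions remain: the exact power of the logarithm when stability is not required, and whether $O(s\log(eM/s))$ low frequency lines suffice under the separation hypothesis of Theorem \ref{thm:poon}.

\begin{thebibliography}{99}\small

\bibitem{abb} B.~Adcock, C.~Boyer and S.~Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. \emph{Inf. Inference}, 10, 2021.

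\bibitem{adx} B.~Adcock, N.~Dexter and Q.~Xu. Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging. arXiv:2009.08555.

\bibitem{bcw} A.~Belloni, V.~Chernozhukov and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.

\bibitem{bbw16} J.~Bigot, C.~Boyer and P.~Weiss. An analysis of block sampling strategies in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{bbw19} C.~Boyer, J.~Bigot and P.~Weiss. Compressed sensing with structured sparsity and structured acquisition. \emph{Appl. Comput. Harmon. Anal.}, 46, 2019.

\bibitem{cp} E.~Cand\`es and Y.~Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{crt} E.~Cand\`es, J.~Romberg and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

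\bibitem{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.

\bibitem{cl} M.~Cheraghchi and J.~Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

\bibitem{dipw} K.~Do~Ba, P.~Indyk, E.~Price and D.~Woodruff. Lower bounds for sparse recovery. \emph{SODA}, 2010.

\bibitem{elias} P.~Elias. Error-free coding. \emph{Trans. IRE Prof. Group Inform. Theory}, 4, 1954.

\bibitem{glps} A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss. Approximate sparse recovery: optimizing time and measurements. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{gmpt} O.~Gu\'edon, S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. \emph{Rev. Mat. Iberoam.}, 24, 2008.

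\bibitem{hikp} H.~Hassanieh, P.~Indyk, D.~Katabi and E.~Price. Nearly optimal sparse Fourier transform. \emph{STOC}, 2012.

\bibitem{ik} P.~Indyk and M.~Kapralov. Sample-optimal Fourier sampling in any constant dimension. \emph{FOCS}, 2014. arXiv:1403.5804.

\bibitem{kap} M.~Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. \emph{FOCS}, 2017. arXiv:1708.04544.

\bibitem{kw} F.~Krahmer and R.~Ward. Stable and robust sampling strategies for compressive imaging. \emph{IEEE Trans. Image Process.}, 23, 2014.

\bibitem{nw} D.~Needell and R.~Ward. Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.}, 6, 2013.

\bibitem{poon15} C.~Poon. On the role of total variation in compressed sensing. \emph{SIAM J. Imaging Sci.}, 8, 2015.

\bibitem{poon} C.~Poon. On Cartesian line sampling with anisotropic total variation regularization. arXiv:1602.02415.

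\bibitem{pw} E.~Price and D.~Woodruff. $(1+\epsilon)$-approximate sparse recovery. \emph{FOCS}, 2011.

\bibitem{rv} M.~Rudelson and R.~Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. arXiv:math/0602559.

\bibitem{sz} E.~Szemer\'edi. On sets of integers containing no four elements in arithmetic progression. \emph{Acta Math. Acad. Sci. Hungar.}, 20, 1969.

\end{thebibliography}

\end{document}
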